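# Counting the Local Maxima of the Quantal Stackelberg Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who faces a quantal-responding follower maximizes a non-concave criterion, whose global maximum is the *Quantal Stackelberg Equilibrium* (QSE). Černý, Lisý, Bošanský and An conjectured that this criterion can have $n-1$ local maxima in a zero-sum game with $n$ actions of the follower. We study the largest possible number of strict local maxima in $m\times n$ games. We (1) prove the conjecture with $m=2$ and a logit follower, and show that it is sharp in that setting: the maximum is $n-1$ interior local maxima and $n$ in total, even in general-sum games. For fixed $n$, we (2) show that the answer is $\Theta(m^{\lfloor n/2\rfloor})$ in zero-sum logit games, $\Theta(m^{n-1})$ in general-sum logit games, and $\Theta(m^n)$ in general-sum games with *every* other analytic generator built from arithmetic operations, exponentials and logarithms. For rational non-polynomial generators, we (3) determine the general-sum answer for all $m,n$ up to a factor $2^{O(\min(m,n))}$. Our examples also refute a published sufficient condition for concavity of the Dinkelbach subproblem.

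## 1 Introduction

People do not always choose their best action. The quantal response model [McKelvey and Palfrey, 1995] accounts for this by playing every action with a probability that increases with its utility. The best commitment against such an opponent is the QSE. In security games with a logit attacker, it can be approximated efficiently [Yang *et al.*, 2012]. In general normal-form games, local search may stop at a suboptimal strategy.

Černý *et al.* [2020] motivate their Dinkelbach-type algorithm by the number of such strategies. Their Conjecture 3 says that a zero-sum game with $n$ actions of the follower can have $n-1$ local maxima. They checked a family of $2\times n$ games numerically up to $n=100$. Milec *et al.* [2021] later proved NP-hardness in extensive-form games and gave a $2\times4$ game with several local extrema. We know of no proof of the conjecture and no study of how many local maxima are possible.

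Table 1 summarizes our answers. The follower plays each action with probability proportional to $w(\text{expected utility})$, where $w$ is positive, increasing and analytic. *Tame* functions include all those built from arithmetic operations, exponentials and logarithms.

| Games | Function $w$ | Size | Largest number of strict local maxima | Propositions |
|---|---|---|---|---|
| zero-sum or general-sum | logit | $m=2$ | exactly $n$ | 1, 2 |
| zero-sum | logit | $n$ fixed | $\Theta(m^{\lfloor n/2\rfloor})$ | 4, 7 |
| linearly dependent | tame, not $\alpha+\beta/x$ | $n$ fixed | $\Theta(m^{\lfloor n/2\rfloor})$ | 4, 7 |
| general-sum | logit | $n$ fixed | $\Theta(m^{n-1})$ | 4, 9 |
| general-sum | tame, not logit | $n$ fixed | $\Theta(m^{n})$ | 4, 10 |
| general-sum | rational, not polynomial | any | $\left(\frac{m+n}{k}\right)^k2^{\pm O(k)}$ | 12 |

*Table 1: Results for $m\ge2$ actions of the leader and $n\ge2$ actions of the follower, with $k=\min(m-1,n)$.*

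The fourth and fifth rows characterize the logit model. Composing it with any non-affine tame expected-utility function raises the exponent from $n-1$ to $n$. This covers the loss-averse and loss-attentive followers of Černý *et al.* [2020].

Several ingredients come from earlier work. Our bound for $m=2$ iterates a l'Hôpital-type rule for oscillation [Pinelis, 2001; Kwong, 2015]. The best general result we know that applies here is the Wronskian bound of Saldanha *et al.* [2019]. It gives $4n-4$ critical points, whereas we obtain the sharp value $2n-2$. The geometrically growing utilities in Proposition 2 follow the candidate games of Černý *et al.* [2020]. Local maxima of quadratic functions on a simplex are well studied [Bomze *et al.*, 2018], and Lemma 6 is a low-rank version of the familiar multipartite construction [Moon and Moser, 1965; Motzkin and Straus, 1965]. The main new construction is Proposition 10, which gains an extra factor of order $m$ from any departure from logit.

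## 2 Background

Let $\Delta$ be the simplex of mixed strategies of the leader, with vertices $\mathbf e_1,\dots,\mathbf e_m$. We write $\ell_j(\delta)$ and $u_j(\delta)$ for the expected utilities of the leader and the follower when they play $\delta\in\Delta$ and action $j\in[n]$. Specifying a game is the same as specifying these $2n$ affine functions. The game is *linearly dependent* if $\ell_j=c_ju_j$ for some constants $c_j$, and *zero-sum* if all $c_j=-1$.

The model of Černý *et al.* [2020] has a generator $q$ and an expected-utility function $e$. Only the composition $w(x)=q(e(x))$ matters here, so we call $w$ the generator.

**Definition 1.** *A generator is a positive, strictly increasing, real-analytic function $w$ on an open interval $I$. It is* logit *if $w(x)=Ce^{\lambda x}$, in which case we take $I=\mathbb R$. It is* tame *if it is definable, with real parameters, in the real field with exponentiation.*

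All utilities of the follower must lie in $I$. A QSE maximizes the *criterion*
$$U(\delta)=\frac{\sum_j \ell_j(\delta)\,w(u_j(\delta))}{\sum_j w(u_j(\delta))}.$$
We denote by $L_w(m,n)$ the supremum, over $m\times n$ games, of the number of strict local maxima of $U$ on $\Delta$. The suprema over linearly dependent and zero-sum games are $L^{\rm dep}_w(m,n)$ and $L^{\rm zs}_w(m,n)$.

We use a local form of the transformation of Dinkelbach [1967]. Suppose that a ratio $N/Z$ with $Z>0$ has value $p$ at some point, and let $\Phi=N-pZ$. At that point,
$$\nabla (N/Z)=\nabla\Phi/Z,\qquad \nabla^2(N/Z)=\nabla^2\Phi/Z\ \text{ as quadratic forms on }(\nabla\Phi)^\perp. \tag{1}$$

**Definition 2.** *A point $\delta\in\Delta$ is a* regular maximum *of a smooth function $G$ if (i) on the smallest face containing $\delta$, the function has zero gradient and negative definite Hessian at $\delta$, and (ii) its derivative in direction $\mathbf e_i-\delta$ is negative for every $i$ outside the support of $\delta$.*

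Regular maxima are strict local maxima. By the implicit function theorem, they persist under $C^2$-small perturbations. To prove a lower bound, it is therefore enough to find many regular maxima of a $C^2$-limit of criteria, possibly shifted and positively rescaled.

## 3 Games with Two Actions of the Leader

We first bound the number of local maxima against a logit follower. Then we show that zero-sum games attain the bound.

**Proposition 1.** *In a $2\times n$ game with a logit follower, the criterion is either constant or has at most $2n-2$ critical points. In the latter case it has at most $n$ local maxima, and at most $n-1$ of them are interior.*

*Proof.* Let $x$ be the probability of the first action. Collecting equal exponents gives $U=f_0/g_0$, where
$$g_0=\sum_{k=1}^{N}c_ke^{b_kx},\qquad f_0=\sum_{k=1}^{N}p_k(x)e^{b_kx}.$$
Here $N\le n$, $b_1<\dots<b_N$, all $c_k>0$, and all $p_k$ are affine. For $i=1,\dots,2N-2$, set $b=b_{\lceil i/2\rceil}$ and define
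$$f_i=f_{i-1}'-bf_{i-1},\qquad g_i=g_{i-1}'-bg_{i-1}.$$
The exponents are removed in increasing order. Hence every $g_i$ has non-negative coefficients and a positive coefficient at $e^{b_Nx}$. The ratios $R_i=f_i/g_i$ are thus defined on all of $\mathbb R$. Only the exponent $b_N$ survives the last step, so $R_{2N-2}$ is affine.

Let $\varphi_i=e^{-bx}g_{i-1}(R_i-R_{i-1})$. Direct differentiation gives
$$R_{i-1}'=\frac{g_i}{g_{i-1}}(R_i-R_{i-1}),\qquad \varphi_i'=e^{-bx}g_{i-1}R_i'.$$
So $\varphi_i$ has the same zeros as $R_{i-1}'$, and $\varphi_i'$ has the same zeros as $R_i'$. If $R_i$ is constant, then so is $\varphi_i$, and $R_{i-1}'$ vanishes everywhere or nowhere. Otherwise, by Rolle's theorem, $R_{i-1}$ has at most one more critical point than $R_i$. By downward induction, $R_i$ is constant or has at most $2N-2-i$ critical points. Taking $i=0$ proves the first claim.

Suppose that a non-constant $U$ has $K$ local maxima on $[0,1]$, of which $K_0$ are interior. There is a local minimum between any two consecutive maxima, so $K_0+K-1\le 2n-2$. Since $K-2\le K_0\le K$, we get $K\le n$ and $K_0\le n-1$. $\square$

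The matching construction extends to more actions of the leader.

**Proposition 2.** *Let $w$ be logit and $2\le m\le n$. Some zero-sum $m\times n$ game has at least $\lfloor\frac{n-1}{m-1}\rfloor^{m-1}$ interior strict local maxima. For $m=2$, it has $n-1$ interior strict local maxima and one more at a pure strategy.*

*Proof.* By rescaling the utilities, assume $\lambda=1$. Then $U=\sum_j\ell_je^{-\ell_j}/\sum_je^{-\ell_j}$. Let $d=m-1$ and $k=\lfloor (n-1)/d\rfloor$, and use the first $d$ probabilities $x_1,\dots,x_d$ as coordinates. For each $i\in[d]$ and $r\in[k]$, give the follower an action with $\ell=M^rx_i$. Each of the remaining $n-dk\ge1$ actions has $\ell=x_1$.

Fix $(r_1,\dots,r_d)\in[k]^d$ and substitute $x_i=t_iM^{-r_i}$. As $M\to\infty$, the action $(i,r_i)$ keeps the utility $t_i$. The terms of the actions $(i,r)$ with $r>r_i$ vanish together with their derivatives, and all other utilities tend to zero. Hence $U$ converges, in $C^2$ on compact subsets of $(0,\infty)^d$, to
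$$V(t)=\frac{\sum_it_ie^{-t_i}}{A+\sum_ie^{-t_i}},\qquad A=n-dk+\sum_i(r_i-1)\ge1.$$

Let $p>0$ solve $pA=de^{-1-p}$. At $t_1=\dots=t_d=1+p$, the function $\sum_i(t_i-p)e^{-t_i}-pA$ has value zero, gradient zero and Hessian $-e^{-1-p}$ times the identity. By (1), this point is a non-degenerate maximum of $V$. For large $M$, the criterion therefore has an interior regular maximum with $x_i=(1+p+o(1))M^{-r_i}$. These $k^d$ points are distinct.

If $m=2$, then $k=n-1$. Moreover $U'(1)\to1$ as $M\to\infty$, so $x_1=1$ is another strict local maximum. $\square$

This proves Conjecture 3 of Černý *et al.* [2020] with a risk-neutral follower and any $\lambda>0$.

## 4 Games with Few Actions of the Follower

We now fix $n$ and let $m$ grow. The experiments of Černý *et al.* [2020] also concern games in which $m$ is much larger than $n$.

### Upper Bounds via Projection

**Lemma 3.** *Suppose that $U(\delta)$ depends only on $A(\delta)$ for an affine map $A:\Delta\to\mathbb R^D$, and let $1\le h=\lfloor D/2\rfloor\le m$. Then the strict local maxima of $U$ have at most $2^{D+1}(3m/h)^h$ different supports, each of size at most $D+1$.*

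*Proof.* Let $\delta$ be a strict local maximum. The fiber of $A$ through $\delta$ is convex and $U$ is constant on it, so the fiber is $\{\delta\}$.

Let $F$ be the face of the polytope $A(\Delta)$ whose relative interior contains $A(\delta)$, and let $S=\{i:A(\mathbf e_i)\in F\}$. Then $A(\delta)$ is a convex combination of the points $A(\mathbf e_i)$, $i\in S$, with all weights positive. Since the fiber is a single point, $S$ is the support of $\delta$ and these points are affinely independent. Thus $|S|\le D+1$, and $F$ determines the support.

By the upper bound theorem [McMullen, 1970], a $d$-polytope has no more faces than the cyclic $d$-polytope with the same number of vertices. With at most $m$ vertices, the latter has at most $2\binom m{\lfloor d/2\rfloor}$ facets, all of them simplices. Hence $A(\Delta)$ has at most $2^{D+1}\sum_{i\le h}\binom mi\le2^{D+1}(3m/h)^h$ non-empty faces. $\square$

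**Proposition 4.** *Fix $n\ge2$ and a tame generator $w$. Then $L^{\rm dep}_w(m,n)=O(m^{\lfloor n/2\rfloor})$ and $L_w(m,n)=O(m^n)$. If $w$ is logit, then $L_w(m,n)=O(m^{n-1})$.*

*Proof.* The real exponential field is o-minimal [Wilkie, 1996], so the sets in a definable family have a uniformly bounded number of connected components. The sets of strict local maxima of games of a given size form such a family. Each of them is countable, so its components are points. Hence there is a constant $K$, depending on $w$ and $n$, that bounds the number of strict local maxima in every game with at most $2n+1$ actions of the leader.

We apply Lemma 3 with the following maps:

- $A=(u_1,\dots,u_n)$ and $D=n$ in linearly dependent games;
- $A=(\ell_1,\dots,\ell_n,u_1-u_n,\dots,u_{n-1}-u_n)$ and $D=2n-1$ for logit;
- $A=(\ell_1,\dots,\ell_n,u_1,\dots,u_n)$ and $D=2n$ in general.

A strict local maximum with support $S$ remains one when the leader is restricted to $S$. Each support therefore carries at most $K$ of them. $\square$

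### Lower Bounds via Quadratic Functions

Our constructions use negative squares to confine the leader to a section of $\Delta$. Positive squares then create a maximum at each vertex of the section.

Let $x$ be a vector of affine functions on $\Delta$, and let $P=\{\delta\in\Delta:x(\delta)=0\}$. Given $\delta^*\in P$, let $\nu$ list the probabilities of the actions outside its support. We call $\delta^*$ a *peak* of a smooth function $G_0$ if $(x,\nu)$ is a system of affine coordinates on $\Delta$ and $\partial G_0/\partial\nu_i<0$ at $\delta^*$ for all $i$. These partial derivatives are the derivatives along the edges of $P$ that leave the vertex $\delta^*$.

**Lemma 5.** *Let $R$ be smooth and positive on $\Delta$. For all large $B$, the function $G=G_0-BR\|x\|^2$ has at least as many regular maxima as $G_0$ has peaks.*

*Proof.* Fix a peak $\delta^*$. On the face $\nu=0$ we have $G/B=G_0/B-R\|x\|^2$, and $-R\|x\|^2$ has a non-degenerate maximum at $x=0$. The implicit function theorem, with parameter $1/B$, gives a non-degenerate maximum of $G$ on this face with $\|x\|=O(1/B)$. At that point,
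$$\frac{\partial G}{\partial\nu_i}=\frac{\partial G_0}{\partial\nu_i}-B\|x\|^2\frac{\partial R}{\partial\nu_i}=\frac{\partial G_0}{\partial\nu_i}(\delta^*)+O(1/B)<0.$$
The point is thus a regular maximum, and it tends to $\delta^*$ as $B\to\infty$. $\square$

**Lemma 6.** *For $1\le r\le m$, there are affine functions $z,y_1,\dots,y_r,x_1,\dots,x_{r-1}$ on $\Delta$ such that $z+\|y\|^2-\|x\|^2$ has at least $\lfloor m/r\rfloor^r$ regular maxima.*

*Proof.* Split the actions into $r$ blocks of size at least $\lfloor m/r\rfloor$. Let $\pi^j_t$ be $r$ times the probability of the $t$-th action in block $j$, and define
$$x_j=\sum_t\pi^j_t-1,\qquad y_j=\sum_tt\,\pi^j_t,\qquad z_j=\sum_tt^2\pi^j_t. \tag{2}$$
The section $x_1=\dots=x_{r-1}=0$ is a product of $r$ simplices. Its vertices select one action from each block.

Let $G_0=\sum_j(y_j^2-z_j)$. Along the edge that replaces action $t$ by $t'$ in one block, its derivative is $2t(t'-t)-(t'^2-t^2)=-(t'-t)^2<0$. So every vertex is a peak. Apply Lemma 5 with $R=1$, set $z=-\sum_jz_j$, and absorb $\sqrt B$ into $x$. $\square$

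**Proposition 7.** *Let $r=\lfloor n/2\rfloor\le m$.*

*(a) If $w$ is logit, then $L^{\rm zs}_w(m,n)\ge\lfloor m/r\rfloor^r$.*

*(b) If $w$ is not of the form $\alpha+\beta/x$, then $L^{\rm dep}_w(m,n)\ge\lfloor m/r\rfloor^r$.*

*Proof.* In both classes $U=\Psi\circ A$, where $\Psi$ is a function of $n$ variables and $A$ is any affine map from $\Delta$ into its domain. It suffices to find a point $v^*$ with the following property:

$(*)$ $\nabla\Psi(v^*)\ne0$, and the Hessian $H$ of $\Psi$ at $v^*$, restricted to $T=\nabla\Psi(v^*)^\perp$, has at least $r$ positive and $r-1$ negative eigenvalues.

Indeed, take $z,y,x$ from Lemma 6. By $(*)$, there is an affine map $V:\Delta\to T$ with $\frac12H(V,V)=\|y\|^2-\|x\|^2$. Choose $\xi$ with $\nabla\Psi(v^*)\cdot\xi=1$, and set $A=v^*+\varepsilon V+\varepsilon^2z\,\xi$. By Taylor's theorem, $\varepsilon^{-2}(U-\Psi(v^*))$ converges in $C^2$ to $z+\|y\|^2-\|x\|^2$ as $\varepsilon\to0$.

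(a) Assume $\lambda=1$ and take $A=(\ell_1,\dots,\ell_n)$. Then $\Psi(v)=\sum_jh(v_j)/\sum_je^{-v_j}$ with $h(s)=se^{-s}$. Let the first $r$ coordinates of $v^*$ equal a large number $S$, and let the next $n-r-1\ge r-1$ equal $1$. Choose the last coordinate $\sigma<0$ so that $\Psi(v^*)=0$.

We have $h'(1)=0$ and $h'(\sigma)>0$. Use (1) and eliminate $v_n$ on $T$. Up to a positive factor, the restricted Hessian is
$$h''(S)\sum_{j\le r}v_j^2+\frac{h''(\sigma)\,h'(S)^2}{h'(\sigma)^2}\Big(\sum_{j\le r}v_j\Big)^2-e^{-1}\sum_{r<j<n}v_j^2.$$
Now $|h''(\sigma)|/h'(\sigma)^2=(2-\sigma)e^\sigma/(1-\sigma)^2\le2$. For large $S$,
$$h''(S)=(S-2)e^{-S}>2r(S-1)^2e^{-2S}=2r\,h'(S)^2.$$
The first two terms together are therefore positive definite in $v_1,\dots,v_r$, which gives $(*)$.

(b) Take $A=(u_1,\dots,u_n)$. Then $\Psi(v)=\sum_jc_jh(v_j)/\sum_jw(v_j)$, where now $h(s)=sw(s)$ is not affine. By analyticity, there is a non-zero $a\in I$ at which $w'$, $h'$ and $h''$ are non-zero. All functions below are evaluated at $a$.

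At $v^*=(a,\dots,a)$, the value of $\Psi$ is $p=\frac an\sum_jc_j$. Put
$$g_j=c_jh'-pw',\qquad d_j=c_jh''-pw'',\qquad \theta=\sum_jg_j^2/d_j.$$
By (1), $T=g^\perp$, and $H$ on $T$ is a positive multiple of $\mathrm{diag}(d)$. Since $\sum_jd_j=2w'\sum_jc_j$, the number $p$ is a fixed non-zero multiple of $\sum_jd_j$, and the linear map $c\mapsto d$ is invertible.

We claim that the rational function $\theta(c)$ is not identically zero. Write $g_j=\kappa d_j+\omega p$ with $\kappa=h'/h''$ and $\omega=\kappa w''-w'$. If $\omega=0$, then $\theta=\kappa\sum_jg_j=\kappa w\sum_jc_j$. If $\omega\neq0$, then $\theta$ has a pole along $d_1=0$, because $n\ge2$. This proves the claim.

Choose $c$ with $\theta\ne0$ and all $d_j\ne0$, close to a vector with $r$ entries $1$, $r$ entries $-1$ and any remaining entry $0$. Then $p$ is close to zero, so $\mathrm{diag}(d)$ has at least $r$ eigenvalues of each sign. With respect to this form, the vector $(g_j/d_j)_j$ is orthogonal to $T$ and has square $\theta\ne0$. Restricting to $T$ therefore removes exactly one positive or one negative eigenvalue. After replacing $c$ by $-c$ if necessary, $(*)$ holds. $\square$

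In particular, zero-sum logit games of size $n\times n$ can have $2^{\lfloor n/2\rfloor}$ strict local maxima.

General-sum games allow about twice as many squares. Let $\rho=w'/w$. Note that $\rho$ is constant exactly when $w$ is logit.

**Lemma 8.** *Let $z:\Delta\to\mathbb R$, $\gamma:\Delta\to I$ and $x,y:\Delta\to\mathbb R^{n-1}$ be affine. Then*
$$z+\rho(\gamma)\left(\|y\|^2-\|x\|^2\right) \tag{3}$$
*is a $C^2$-limit of criteria of $m\times n$ games.*

*Proof.* For $j<n$, set $u_j=\gamma+\varepsilon(y_j-x_j)$ and $\ell_j=z+\frac n\varepsilon(y_j+x_j)$. Set $u_n=\gamma$ and $\ell_n=z-\frac n\varepsilon\sum_{j<n}(y_j+x_j)$. For small $\varepsilon$, all $u_j$ take values in $I$, and
$$U=z+\frac{n}{\sum_jw(u_j)}\sum_{j<n}(y_j+x_j)\,\frac{w(\gamma+\varepsilon(y_j-x_j))-w(\gamma)}{\varepsilon}.$$
This expression extends smoothly to $\varepsilon=0$, where it equals (3). $\square$

**Proposition 9.** *For every generator and every $1\le r\le\min(m,n-1)$, we have $L_w(m,n)\ge\lfloor m/r\rfloor^r$.*

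*Proof.* In Lemma 8, take a constant $\gamma$ with $\rho(\gamma)>0$. Use the functions of Lemma 6, with $x$ and $y$ divided by $\sqrt{\rho(\gamma)}$ and padded with zeros. $\square$

With $r=n-1$, this matches Proposition 4 for logit.

### Lower Bound beyond Logit

When $\rho$ is not constant, a single positive square can serve two blocks of actions.

**Proposition 10.** *If $w$ is not logit and $m\ge n\ge2$, then $L_w(m,n)\ge\lfloor m/n\rfloor^n$.*

*Proof.* Choose $a\in I$ with $\rho(a)>0$ and $\rho'(a)\ne0$. For $\eta\in(0,1)$, define
$$\gamma(\mu)=a-\eta\frac{\rho(a)}{\rho'(a)}(\mu-1),\qquad R(\mu)=\frac{\rho(\gamma(\mu))}{\rho(a)},\qquad g(\mu)=\mu^2R(\mu).$$
Then $R(1)=1$, $g'(1)=2-\eta$ and $g''(1)=2+O(\eta)$. Fix $\eta$ so small that $1<g''(1)<3$, and that $\gamma(\mu)\in I$ and $R(\mu)>0$ for all $\mu\in[0,n]$. For $i,t\in[m]$, put
$$s_i=(\eta/2)^i,\qquad \kappa=s_m^2/2,\qquad \tau_t=\tau\,(\kappa/3)^t,$$
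where $\tau\in(0,1)$ will be chosen small.

*The section.* Split the actions into blocks $0,1,\dots,n-1$ of size at least $\lfloor m/n\rfloor$. Denote the coordinates of block $0$ by $b_i$, and those of block $j\ge1$ by $\pi^j_t$. Let $\mu=\sum_ib_i$. After multiplying each probability by a positive constant, we may describe $\Delta$ by non-negativity and the equation
$$\mu+\sum_t(1-\tau_t)\pi^1_t+\sum_{j\ge2}\sum_t\pi^j_t=n.$$
In particular, $0\le\mu\le n$ on $\Delta$. Define $x_1,\dots,x_{n-1}$ as in (2). On the section $P=\{x=0\}$, every $\pi^j$ is a probability vector and
$$\mu=1+\sum_t\tau_t\pi^1_t.$$
Each choice of one action per block gives a vertex of $P$ with that support. At such a vertex, $(x,\nu)$ is a coordinate system: $x_j$ determines the chosen coordinate of block $j\ge1$, and the equation of $\Delta$ determines that of block $0$.

*The function.* Let $y_1=\sum_is_ib_i$. For $j\ge2$, define $y_j$ and $z_j$ as in (2). With $\zeta>0$, set $G_0=G_1+\zeta G_2$, where
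$$G_1=R(\mu)y_1^2-(2-\eta)\sum_is_i^2b_i-\kappa\sum_t\tau_t^2\pi^1_t,\qquad G_2=\sum_{j\ge2}\left(R(\mu)y_j^2-z_j\right).$$
Consider a vertex that selects action $i$ in block $0$ and action $t$ in block $1$. Write $s=s_i$, so that $\mu=1+\tau_t$ and $y_1=s\mu$. There are three kinds of edges.

1. *Mass in block $0$ moves to another action $i'$.* Let $s'=s_{i'}$. Since $\mu$ stays fixed, the derivative of $G_1$ is
$$(s'-s)\left[2\mu R(\mu)s-(2-\eta)(s+s')\right].$$
As $\tau\to0$, it tends to $(s'-s)[\eta s-(2-\eta)s']$. If $s'>s$, the last bracket is negative. If $s'<s$, then $s'\le\eta s/2$ and the bracket is positive. So the derivative is negative for small $\tau$.

2. *Block $1$ moves from $t$ to $t'$.* Now $\mu$ changes at rate $\tau_{t'}-\tau_t$. Along the edge, the first two terms of $G_1$ sum to $s^2(g(\mu)-g'(1)\mu)$. The derivative of $G_1$ is thus
$$(\tau_{t'}-\tau_t)\left[s^2\big(g'(1+\tau_t)-g'(1)\big)-\kappa(\tau_t+\tau_{t'})\right].$$
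We have $2\kappa\le s^2\le1$ and $1<g''(1)<3$. For small $\tau$, the first term in the bracket therefore lies strictly between $2\kappa\tau_t$ and $3\tau_t$. If $\tau_{t'}<\tau_t$, the bracket is positive. If $\tau_{t'}>\tau_t$, then $\kappa\tau_{t'}\ge3\tau_t$ and the bracket is negative. In both cases the derivative is negative.

3. *A block $j\ge2$ moves from $k$ to $k'$.* Here $\mu$ and $G_1$ are constant. The derivative of $G_2$ is $2R(\mu)k(k'-k)-(k'^2-k^2)$, which tends to $-(k'-k)^2<0$ as $\tau\to0$.

Fix $\tau$ so small that all these finitely many derivatives are negative. Then fix $\zeta$ so small that adding $\zeta G_2$ does not change the signs in the first two cases. All of the at least $\lfloor m/n\rfloor^n$ vertices are now peaks of $G_0$.

By Lemma 5, $G_0-BR(\mu)\|x\|^2$ has at least that many regular maxima for large $B$. After rescaling the functions $y_j$ and $x_j$, it has the form (3). Lemma 8 completes the proof. $\square$

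Note that one more action of the leader makes all these maxima suboptimal. At the new action, set $\gamma=a$, $y_1=Y$ and $z=-\rho(a)Y^2/2$, and let the other $y_j$ and all $x_j$ vanish. The value of (3) there is $\rho(a)Y^2/2$. The derivative towards it from each old maximum is $-\rho(a)Y^2/2+O(Y)$. For large $Y$, the old maxima remain regular and none is global. The same argument with $\rho=1$ applies to Lemma 6, and hence to Propositions 7 and 9.

## 5 Games of Arbitrary Size

We next let $n$ grow as well. The lower bound uses finite differences of the generator.

**Proposition 11.** *If $w$ is not a polynomial and $2\le m\le n$, then $L_w(m,n)\ge\lfloor\frac{n-1}{2(m-1)}\rfloor^{m-1}$.*

*Proof.* Every derivative of $w$ has at most countably many zeros, so there is an $a\in I$ at which none of them vanishes. Let $d=m-1$ and $K=\lfloor(n-1)/(2d)\rfloor$, and assume $K\ge1$. Use the coordinates $x_1,\dots,x_d$ of Proposition 2. For $i\in[d]$ and $r\in[2K]$, give the follower an action with $u=a+\varepsilon rx_i$. At least one action remains, and all remaining actions have $u=a$.

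As $\varepsilon\to0$, the denominator of $U$ tends to $nw(a)$ in $C^2$. For $k\le2K$, we also have, in $C^2$,
$$\varepsilon^{-k}\sum_{r=0}^k(-1)^{k-r}\binom kr\,w(a+\varepsilon rx_i)\ \longrightarrow\ w^{(k)}(a)\,x_i^k.$$
By choosing the $\ell_j$ to be suitable constants depending on $\varepsilon$, we can thus make $U$ converge to $\sum_iF(x_i)$ for any polynomial $F$ of degree at most $2K$. Take $F(x)=-\prod_{r=1}^K(x-\xi_r)^2$ with distinct $\xi_r\in(0,1/d)$. The limit has $K^d$ regular maxima. $\square$

For rational generators, such as the hyperbola $1/(c-x)$, there is a matching upper bound.

**Proposition 12.** *Let $w$ be a rational generator that is not a polynomial. There is a constant $C$, depending only on $w$, such that for all $m,n\ge2$ and $k=\min(m-1,n)$,*
$$\max\left\{\sqrt2,\ \frac{m+n}{16k}\right\}^k\le L_w(m,n)\le\left(\frac{C(m+n)}{k}\right)^k.$$

*Proof.* Proposition 9 with $r=\min(\lfloor m/2\rfloor,n-1)\ge k/2$ gives $L_w\ge2^{k/2}$. If $m>n$, the other lower bound follows from Proposition 10 and $\lfloor m/n\rfloor\ge\frac{m+n}{4n}$. If $m\le n$, it follows from Proposition 11 and $\max\{1,\lfloor\frac{n-1}{2k}\rfloor\}\ge\frac{n-1}{4k}\ge\frac{m+n}{16k}$.

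For the upper bound, write $w=w_1/w_2$ with coprime polynomials, and let $E=2\max(\deg w_1,\deg w_2)+1$. Consider a face of $\Delta$ of dimension $d\ge1$, with coordinates $\xi$. Its critical points, with critical value $p$, solve the following system in $(\xi,p,v)$:
$$v_j\,w_2(u_j)^2=1\quad(j\in[n]),\qquad \sum_jv_j(\ell_j-p)\,[w_1w_2](u_j)=0,$$
$$\sum_jv_j\Big(\partial_i\ell_j\cdot[w_1w_2](u_j)+(\ell_j-p)\,\partial_iu_j\cdot[w_1'w_2-w_1w_2'](u_j)\Big)=0\quad(i\in[d]).$$
A non-degenerate critical point gives an isolated complex solution. Every equation has degree at most $E$ in $\xi$ and at most one in $v$. Only the last $d+1$ equations involve $p$, and they do so linearly. By the multihomogeneous Bézout theorem [Morgan and Sommese, 1987], the number of isolated solutions is at most the coefficient of $X^dYV^n$ in $(EX+V)^n(EX+Y+V)^{d+1}$. This coefficient is
$$(d+1)E^d\binom{n+d}{d}. \tag{4}$$
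The bound (4) also holds trivially for vertices, where $d=0$.

Now take any finite set of strict local maxima of a game. Adding an affine function $z$ to every $\ell_j$ adds $z$ to $U$. If $z$ is small, a local maximum remains near each of the chosen points. By Sard's theorem, we can choose $z$ so that all critical points on all faces are non-degenerate. By (4), the perturbed game has finitely many local maxima, so all of them are strict.

If $m\le n$, there are at most $2^{k+1}$ supports, each with $d\le k$. If $m>n$, then $k=n$, and Lemma 3 leaves at most $2^{2k+1}(3m/k)^k$ supports, each with $d\le2k$. In both cases, multiplying by (4) gives the claimed bound. $\square$

## 6 Consequences for the Concavity Condition

Proposition 4 of Černý *et al.* [2020] states that QSE is polynomially approximable under two conditions, and its proof argues that these make the Dinkelbach subproblem concave. The first condition holds with equality when $w$ is affine. The second requires a non-positive inner product between the two players' utility vectors for each action of the follower.

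Both conditions hold for $w(x)=x$ on $I=(0,\infty)$ whenever the leader's utilities are non-positive. Any game can be brought to this form by subtracting a constant from the leader's utilities. By Proposition 10, such games can have $\lfloor m/n\rfloor^n$ strict local maxima. If the subproblems were concave, a strict local maximum would be the unique global one.

The faulty step is the claim that $uv^T$ is positive semidefinite whenever $u^Tv\ge0$. In fact, $uv^T+vu^T$ is indefinite for all linearly independent $u,v$. The conclusion about approximability fails as well, unless P = NP.

**Observation 13.** *Let $w(x)=x$. It is NP-hard to approximate the QSE value within $1/(2n^2)$ in $n\times n$ games that satisfy both conditions and have integer utilities of magnitude $O(n)$.*

*Proof.* Let $H$ be the adjacency matrix of a graph with $n$ vertices and clique number $\omega$. Set
$$u_j=1+\delta_j,\qquad \ell_j=(n+1)(H\delta)_j-\sum_i(H\delta)_i-(n+1)\le0.$$
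Then $U=\delta^TH\delta-(n+1)$. By the theorem of Motzkin and Straus [1965], $\max_{\delta\in\Delta}\delta^TH\delta=1-1/\omega$. The values for different $\omega\le n$ differ by more than $1/n^2$, so the approximation determines $\omega$. $\square$

## 7 Conclusion

The conjectured $n-1$ local maxima exist, and with two actions of the leader and a logit follower no game has more interior ones. For fixed $n$, the worst case grows as $m^{\lfloor n/2\rfloor}$ in zero-sum logit games, as $m^{n-1}$ in general-sum logit games, and as $m^n$ in general-sum games with any other tame generator.

Our constructions pass to limits, so the maxima may be shallow, and we make no claim about their basins of attraction. For logit with fixed $m\ge3$, Proposition 2 gives $\Omega(n^{m-1})$ local maxima, but we have no matching upper bound. Polynomial bounds are also open for related multivariate counting problems [Binyamini *et al.*, 2026].
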